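# STOCHASTIC APPROXIMATIONS IN THE PRESENCE OF AN OSCILLATING TREND: AN ARITHMETICAL LIMIT

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Dupač [1], continuing [2], proved that a moving root or point of maximum can be followed with probability one if its law of motion is approximately known, although the regression function may change its shape at every step. We keep his conditions on the regression functions and ask how far the knowledge of the motion can be reduced. Our trends are superpositions of harmonic oscillations of finite total amplitude, whose frequencies are only known to lie in a given compact set $S$. For the Cantor sets

$$S_\alpha=\Big\{\sum_{k=1}^\infty \pm\alpha^{-k}\Big\},\qquad \alpha>2,$$

we obtain a complete answer: *a procedure which follows all such trends with probability one exists if and only if $\alpha$ is a Pisot number.* This holds both in the Robbins-Monro case and in the multidimensional Kiefer-Wolfowitz case.

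The negative part applies to all procedures. In the Robbins-Monro case it needs only normal errors and regression functions which approach a linear one uniformly. Yet the obstacle disappears for every $\alpha$ if the function is known and exactly linear and the errors are normal. It also disappears for all large $\alpha$ if Dupač's lower bound on the slope is required uniformly up to the root.

Sufficient conditions for convergence were extended by Uosaki [3] to known nonlinear laws of motion, and by Ruppert [4] to unknown members of certain classes of functions. The error bounds in [5], and the matching upper and lower bounds in [6], are expressed through the variation of the trend, which need not be small here. The necessity theorem of [7] concerns smooth finite-dimensional algorithms without noise. The closest result known to us is due to Lev, Peled and Peres [8]: the measures on a fixed set can be recovered from their Fourier coefficients, observed directly with normal errors, if and only if the set has Lebesgue measure zero. All the sets $S_\alpha$ pass that test. Under the conditions of [1], the dividing line is instead that of the Salem-Zygmund theorem on uniqueness of trigonometric series [9].

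**2. The Robbins-Monro case.** Let $S\subset(-\pi,\pi)$ be compact and symmetric about zero. Write $K_V$ for the class of real sequences

$$f_n=\hat\nu(n)=\int_S e^{in\lambda}\,d\nu(\lambda),\tag{1}$$

where $\nu$ is a complex measure of total variation $\|\nu\|\le V$. Put $T(S)=\bigcup_V K_V$. For sequences in $\mathbb R^p$ the same symbols mean that every coordinate has the form (1), the total variations adding up to at most $V$.

A *procedure* chooses the point $x_n$ from the earlier observations, possibly with randomization. An observation $y_n$ is then made at $x_n$. If $\mathcal F_{n-1}$ denotes the history before the choice of $x_n$, we assume

$$\mathsf E(y_n\mid\mathcal F_{n-1},x_n)=M_n(x_n),\qquad \mathsf{Var}(y_n\mid\mathcal F_{n-1},x_n)\le\sigma^2 .\tag{2}$$

The Borel function $M_n$ has the unique root $\Theta_n$ and satisfies the conditions (7), (8) of [1]:

$$|M_n(x)|\le A|x-\Theta_n|+B,\tag{3}$$

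$$\inf_n\ \inf_{|x-\Theta_n|>\delta}\frac{M_n(x)}{x-\Theta_n}>0\quad\text{for every }\delta>0.\tag{4}$$

We shall compare (4) with a weaker and a stronger condition:

$$\inf_n\ \inf_{|x-\Theta_n|>\delta}M_n(x)\operatorname{sgn}(x-\Theta_n)>0\quad\text{for every }\delta>0,\tag{4$'$}$$

$$\inf_n\ \inf_{x\ne\Theta_n}\frac{M_n(x)}{x-\Theta_n}>0.\tag{4$''$}$$

Call $S$ *trackable* if a single procedure gives $x_n-\Theta_n\to0$ with probability one whenever $\Theta\in T(S)$ and (2), (3), (4) hold. A *Pisot number* is a real algebraic integer greater than one whose other conjugates all have modulus less than one.

**Theorem 1.** *For $\alpha>2$, the set $S_\alpha$ is trackable if and only if $\alpha$ is a Pisot number. In that case it remains trackable when (4) is weakened to (4′).*

The necessity follows from a more general lower bound.

**Theorem 2.** *Let $S$ carry a probability measure $\mu$ with $\hat\mu(n)\to0$, and let the errors $y_n-M_n(x_n)$ be independent $N(0,1)$ variables. Take any procedure and any estimates $\hat x_n$ based on its first $n$ steps. Then there are a trend $\Theta\in K_2$ and increasing functions $M_n$ with Lipschitz constant one, satisfying (3), (4) and*

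$$\sup_x|M_n(x)-(x-\Theta_n)|\to0,\tag{5}$$

*such that $\limsup|\hat x_n-\Theta_n|\ge 1/5$ with probability one.*

The next theorem locates the source of the obstacle.

**Theorem 3.** *(a) If $M_n(x)=x-\Theta_n$ and the errors are independent $N(0,1)$ variables, then for every $\alpha>2$ one procedure gives $x_n-\Theta_n\to0$ with probability one for all $\Theta\in T(S_\alpha)$.*

*(b) If (4) is strengthened to (4″), then $S_\alpha$ is trackable for every $\alpha\ge4^{36}$.*

Remark 1. The size of $S_\alpha$, whose Hausdorff dimension is $\log2/\log\alpha$, does not decide the question. There are trackable sets $S_\alpha$ of dimension arbitrarily near to one, and non-trackable ones of dimension arbitrarily near to zero.

Remark 2. An example in [1] shows that the scheme used there may diverge under (4′). For the sets $S_\alpha$ and unrestricted procedures, (4) and (4′) give the same answer, while (4) and (4″) do not.

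Remark 3. Our trends are bounded, so the positive results complement those of [1] and do not contain them. The procedure constructed for Theorem 1 proves existence and is not meant for computation. For general $S$ we obtain a necessary condition (Theorem 2) and a sufficient one (Lemma 1), but no characterization.

Proof of Remark 1: The numbers $k+\frac12$, $k=2,3,\dots$, are not algebraic integers. On the other hand, for $0\le s\le1$ the polynomial $z^k(z-2)-s$ has no zero on the unit circle, and therefore has $k$ zeros inside it. For $s=1$ the remaining zero is thus a Pisot number. It exceeds $2$ and tends to $2$ as $k\to\infty$. Now apply Theorem 1.

Proof of Theorem 2: We use a Riesz product to obtain a trend which is small except for rare pulses at random times. The regression functions will conceal its small values. The final step follows the usual argument for delays in change detection (cf. [10]).

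We may take $\mu$ symmetric. Put $d_j=2^{-j-5}$. For integers $m_1,m_2,\dots$, let $\varphi_j$ be the sequence of Fourier coefficients of the positive measure $\prod_{k\le j}(1+\cos m_k\lambda)\,d\mu(\lambda)$. Thus $\varphi_0=\hat\mu$ and

$$\varphi_j(t)=\varphi_{j-1}(t)+\tfrac12\varphi_{j-1}(t-m_j)+\tfrac12\varphi_{j-1}(t+m_j).\tag{6}$$

Each $\varphi_j$ is real and even, and vanishes at infinity.

The integer $m_j$ will range over $[2N_j,3N_j)$, where $N_0=1$ and the $N_j$ are defined inductively. Choose an integer $L_j\ge3N_{j-1}$ such that

$$|\varphi_{j-1}(t)|\le d_j\quad\text{for }|t|\ge L_j\tag{7}$$

for all the finitely many values of $m_1,\dots,m_{j-1}$. Then put $N_j=\lceil\exp L_j^2\rceil$.

By (6) and (7), $|\varphi_j(t)-\varphi_{j-1}(t)|\le d_j$ for $|t|\le N_j$. Hence $\Theta_t=\lim_j\varphi_j(t)$ exists, and the total masses satisfy $|\varphi_j(0)-1|\le1/32$. Weak compactness gives $\Theta\in K_2$. For $N_j\le t<N_{j+1}$ we get, since $\sum_{k>j}d_k=d_j$,

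$$|\Theta_t-\tfrac12\varphi_{j-1}(t-m_j)|\le\tfrac52d_j .$$

The window $W_j=\{t:|t-m_j|<L_j\}$ lies in $[N_j,N_{j+1})$, and we conclude that

$$|\Theta_t|\le3d_j\quad\text{for }t\in[N_j,N_{j+1})\setminus W_j,\qquad \Theta_{m_j}\ge\tfrac{31}{64}-\tfrac52d_j.\tag{8}$$

For $t<N_1$ put $M_t^0(x)=x$ and $M_t(x)=x-\Theta_t$. For $N_j\le t<N_{j+1}$ put

$$M^0_t(x)=(1-2^{-t})(|x|-3d_j)^+\operatorname{sgn}x+2^{-t}x,$$

$$M_t(x)=\begin{cases}M_t^0(x-\Theta_t),&t\in W_j,\\ M_t^0(x)-2^{-t}\Theta_t,&t\notin W_j.\end{cases}\tag{9}$$

The slopes of $M_t$ lie between $2^{-t}$ and $1$. By (8), $M_t(\Theta_t)=0$ and $|M_t(x)-(x-\Theta_t)|\le6d_j$. This proves (3) and (5). It also proves (4), because for $|x-\Theta_t|>\delta$ the ratio in (4) is at least $\max(2^{-t},1-6d_j/\delta)$.

Let $P_m$ be the law of the experiment with the functions $M_t$, and $P^0$ its law with the functions $M_t^0$. The latter does not depend on $m=(m_j)$. The number $\Delta_t=\sup_x|M_t(x)-M^0_t(x)|$ is at most $2$ if $t<N_1$ or if $t$ lies in a window, and at most $2^{-t}$ otherwise. Since $L_j\ge3L_{j-1}$,

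$$\sum_{t\le3N_j}\Delta_t^2\le CL_j,\tag{10}$$

with $C$ independent of $m$ and $j$.

The likelihood ratio of the first $3N_j$ steps is $Z=\exp\sum(b_t\xi_t-b_t^2/2)$. Here $b_t=M_t(x_t)-M_t^0(x_t)$, and $\xi_t$ are the errors under $P^0$. As $\exp\sum(2b_t\xi_t-2b_t^2)$ has mean one, (10) gives $\mathsf E^0Z^2\le e^{CL_j}$.

Let $\tau_j$ be the first $t\ge N_j$ with $|\hat x_t|>1/4$. Let $A_j$ be the event $m_j-L_j<\tau_j\le m_j$, which is determined by the first $3N_j$ steps. The Schwarz inequality gives

$$P_m(A_j)\le\big(e^{CL_j}P^0(A_j)\big)^{1/2}.$$

Now let the $m_j$ be independent and uniform on their ranges. The average of $P^0(A_j)$ over $m_j$ is at most $L_j/N_j$. By Jensen's inequality, the probability of $A_j$ under the joint law of $m$ and the experiment is at most

$$\big(L_je^{CL_j}/N_j\big)^{1/2}\to0.\tag{11}$$

By (8), the inequality $\limsup|\hat x_n-\Theta_n|<1/5$ implies $A_j$ for all large $j$. It therefore has joint probability zero, and Fubini's theorem supplies a fixed $m$ for which it has $P_m$-probability zero. This proves Theorem 2.

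For the positive results we need two lemmas. The first says that a trend can be followed if every large discrepancy at time $n$ is preceded by sufficiently many perceptible ones. We state it in $\mathbb R^p$ for use in Section 3. From now on $\ell=\log n$, and $I_n$ is the set of integers in $[n/2,n)$.

**Lemma 1.** *Given $S$ and $p$, put $r=10p+25$. There is a procedure in $\mathbb R^p$ with the following property. Let $\Theta\in T(S)$, and let the observations $y_n\in\mathbb R^p$ have conditional means $G_n(x_n)$ and uniformly bounded conditional variances. Suppose that for all $V,\varepsilon>0$ there are a constant $A'$ and numbers $\delta_n\in[\ell^{-1/2},1]$ such that, for all large $n$:*

*(i) if $f\in K_V$ and $\|f_n\|>\varepsilon$, then $\|f_t\|>\delta_n$ for at least $\ell^r$ values $t\in I_n$;*

*(ii) if $t\in I_n$, $z=x-\Theta_t$ and $\|z\|\le V$, then $\|G_t(x)\|\le A'$ and*

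$$(G_t(x),z)\ge0\ \text{ for }\|z\|\ge\frac1{2\ell},\qquad (G_t(x),z)\ge\ell^{-3/2}\ \text{ for }\|z\|\ge\frac{\delta_n}4 .$$

*Then $x_n-\Theta_n\to0$ with probability one.*

Proof: We eliminate trends which contradict the data, and observe in the region where the remaining ones disagree. This principle is familiar from active learning [11].

*The nets.* Put $\rho=\ell^{-4}$. Say that $u=(u_1,\dots,u_n)$ *approximates* $f$ if $\|u_t-f_t\|\le\rho$ for all $t\le n$. For $n\ge3$ there is a finite set $\mathcal N_n$ containing an approximation of every $f\in K_\ell$, with

$$\log|\mathcal N_n|=O(\ell^{12}).\tag{12}$$

This follows by Maurey's sampling argument [12]. A coordinate of $f_t$ can be written as $\ell\,\mathsf E\cos(t\Lambda+\Psi)$, with a random pair $(\Lambda,\Psi)\in[-\pi,\pi]^2$ not depending on $t$. By Hoeffding's inequality, some average of $O(\ell^{11})$ samples is within $\rho/2p$ of it for all $t\le n$. Rounding the samples to multiples of $n^{-2}$ adds an error below $\rho/2p$ for large $n$. Counting the rounded samples gives (12).

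*The tests.* For $u,v\in\mathcal N_n$ and an integer $1\le j\le\ell$, let

$$D=\{t\in I_n:\|v_t-u_t\|>1/j\}.$$

For $t\in D$, let $s_t$ be the unit vector in the direction of $v_t-u_t$, and let $J_t$ be the ball with centre $u_t+s_t/\ell$ and radius $\rho$. Put

$$X_t=\mathbf 1\{x_t\in J_t\}\big([(s_t,y_t)]+\ell^{-2}\big),\qquad \tau=\ell^{-5p-3},$$

where $[\,\cdot\,]$ denotes truncation to the nearest point of $[-\ell^3,\ell^3]$. We *reject* $u$ at time $n$ if, for some $v$ and $j$,

$$|D|\ge\ell^r\quad\text{and}\quad\sum_{t\in D}X_t<-\tau|D|.$$

Only observations made before time $n$ are used here.

*The procedure.* For $k\ge3$, let $U_n^k$ consist of those $f\in K_{\log k}$ which, for each $m$ with $k\le m\le n$, have an approximation in $\mathcal N_m$ not rejected at time $m$. These sets decrease with $n$ and are nonempty for $k>n$. Let $k_n$ be the least $k\ge 3$ with $U_n^k\neq\emptyset$. Then $k_n$ is nondecreasing, and $k_n\le n+1$ for $n\ge3$.

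Put $x_1=x_2=0$. For $n\ge3$, take the smallest product of closed intervals containing $\{f_n:f\in U_n^{k_n}\}$, and extend each interval by $2/\log n$ at both ends. Choose $x_n$ uniformly in the resulting box $Q_n$. The box depends on finitely many test results, so the procedure is measurable.

*Fluctuations of the tests.* The sets $D$ are not random, and $|X_t|\le2\ell^3$. If $|D|\ge\ell^r$, the Azuma-Hoeffding inequality shows that

$$\Big|\sum_{t\in D}\big(X_t-\mathsf E(X_t\mid\mathcal F_{t-1})\big)\Big|\le\tau|D|\tag{13}$$

fails with probability at most $2\exp(-\tau^2|D|/(32\ell^6))\le2\exp(-\ell^{13}/32)$. By (12) and the Borel-Cantelli lemma, with probability one (13) holds for all large $n$ and all such triples $(u,v,j)$. We fix a sample path with this property.

Wherever $\|G_t(x_t)\|\le A'$, the conditional second moment of $(s_t,y_t)$ is bounded. Truncation then changes its conditional mean by $O(\ell^{-3})$.

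*The true trend survives.* Let $u$ approximate $\Theta$. For $x\in J_t$ we have $x-\Theta_t=s_t/\ell+e$ with $\|e\|\le2\rho$. For large $n$, condition (ii) with $V=1$ gives

$$(G_t(x),s_t)\ge-2A'\rho\ell=-2A'\ell^{-3}.$$

The term $\ell^{-2}$ in $X_t$ therefore makes $\mathsf E(X_t\mid\mathcal F_{t-1})\ge0$, and by (13) $u$ is not rejected. Thus $\Theta\in U_n^k$ for all $n$ if $k$ is large enough. Consequently $k_n$ is eventually constant. Denote its final value by $k$.

*All surviving trends are close to the true one.* Choose $V$ with $f-\Theta\in K_{V-1}$ for all $f\in K_{\log k}$, and fix $\varepsilon>0$. Suppose that $n$ is large, $f\in U_n^k$ and $\|f_n-\Theta_n\|>\varepsilon$. Let $u\in\mathcal N_n$ be an unrejected approximation of $f$, and let $v\in\mathcal N_n$ approximate $\Theta$. Take $j=\lceil2/\delta_n\rceil$, so that $j\le\ell$ and $\delta_n/3\le1/j\le\delta_n/2$. By (i), applied to $f-\Theta$, we have $|D|\ge\ell^r$.

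For $t\in D$ and $x\in J_t$,

$$x-\Theta_t=-as_t+e,\qquad a=\|v_t-u_t\|-1/\ell,\qquad\|e\|\le2\rho .$$

Here $0<a\le V$ and $\delta_n/4\le\|x-\Theta_t\|\le V$. Hence (ii) gives $(G_t(x),s_t)\le-\ell^{-3/2}/(2V)$. The conditional mean of $X_t$, given $\mathcal F_{t-1}$ and $x_t=x$, is therefore at most $-\ell^{-2}$.

Since $k_t=k$ and $f\in U_t^k$, the box $Q_t$ contains the ball of radius $2/\ell$ about $f_t$, and so contains $J_t$. Its sides are at most $3\ell$. Thus $x_t\in J_t$ has conditional probability at least $c\,\ell^{-5p}$, with $c>0$ depending only on $p$. It follows that

$$\mathsf E(X_t\mid\mathcal F_{t-1})\le-c\,\ell^{-5p-2}\le-3\tau .$$

By (13), $u$ is rejected, a contradiction.

For large $n$, every coordinate of $x_n-\Theta_n$ is therefore at most $\varepsilon+2/\ell$ in absolute value. As $\varepsilon$ was arbitrary, Lemma 1 is proved.

**Lemma 2.** *Let $\alpha>2$ be a Pisot number. For every $\varepsilon>0$ and positive integer $r$ there is $\delta>0$ such that the following holds for all large $n$. If $\nu$ is a complex measure on $S_\alpha$ with $\|\nu\|\le1$ and $|\hat\nu(n)|\ge\varepsilon$, then $|\hat\nu(t)|>\delta$ for at least $\ell^r$ values $t\in I_n$.*

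Proof: We first establish a statement which is uniform over all scales.

(∗) *For every $\varepsilon>0$ there are $\varepsilon'>0$ and $L\ge1$ with this property: if $\|\nu\|\le1$, $s$ is real and $|\hat\nu(s)|\ge\varepsilon$, then for each integer $m\ge0$ some $w\in[1,L]$ satisfies $|\hat\nu(s-w\alpha^m)|\ge\varepsilon'$.*

Its proof combines the passage to a torus used for the Salem-Zygmund theorem (see [13, Section 5]) with the classical argument for analytic measures [14]. Related one-sided properties of thin sets were studied in [15].

Let $\alpha_1=\alpha,\alpha_2,\dots,\alpha_d$ be the conjugates of $\alpha$, and put $a_j=(1,\alpha_j,\dots,\alpha_j^{d-1})$. The coordinates of $a_1$ are rationally independent, so the map $\chi(\lambda)=\lambda a_1 \bmod\mathbb Z^d$ has dense image in the torus $\mathbb R^d/\mathbb Z^d$.

For $\lambda\in S_\alpha$ write $\alpha^m\lambda=P(\alpha)+\lambda'$, where $\lambda'\in S_\alpha$ and $P$ is a polynomial with coefficients in $\{0,\pm1\}$. The vector $\sum_{j=1}^dP(\alpha_j)a_j$ has integer coordinates, since they are traces of algebraic integers. Hence

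$$\chi(\alpha^m\lambda)=\lambda'a_1-\sum_{j\ge2}P(\alpha_j)a_j\pmod{\mathbb Z^d}.$$

Because $|\alpha_j|<1$ for $j\ge2$, the last sum lies in a fixed closed ball $\mathcal B$ of the space $\mathbb R^d\cap\operatorname{span}_{\mathbb C}(a_2,\dots,a_d)$. By the Vandermonde determinant, this space does not contain $a_1$. As $S_\alpha$ is a null set, so is $S_\alpha a_1-\mathcal B$. All the sets $\chi(\alpha^mS_\alpha)$ therefore lie in one compact null set $Y$. Fix $\lambda_0$ with $\chi(\lambda_0)\notin Y$.

Suppose that (∗) fails. After multiplying the measures by characters, we obtain $\nu_j$ and $m_j$ with

$$\|\nu_j\|\le1,\qquad|\hat\nu_j(0)|\ge\varepsilon,\qquad|\hat\nu_j(-w\alpha^{m_j})|<1/j\quad(1\le w\le j).$$

Let $\mu_j$ be the image of $\nu_j$ under $\lambda\mapsto\chi(\alpha^{m_j}\lambda)$. For $k\in\mathbb Z^d$ and $\omega_k=2\pi(k,a_1)$ we have

$$\hat\mu_j(k)=\int e^{2\pi i(k,q)}\,d\mu_j(q)=\hat\nu_j(\omega_k\alpha^{m_j}).$$

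A weak limit point $\mu$ of these measures is carried by $Y$. It satisfies $|\hat\mu(0)|\ge\varepsilon$, and $\hat\mu(k)=0$ whenever $\omega_k\le-1$.

Take a smooth function $\Phi(q)=\sum\Phi_ke^{2\pi i(k,q)}$ with $\Phi_0=1$, supported so near the origin that

$$g(\lambda)=\int\Phi(q-\chi(\lambda))\,d\mu(q)=\sum_{\omega_k>-1}\Phi_k\,\hat\mu(k)\,e^{-i\omega_k\lambda}$$

vanishes on an interval about $\lambda_0$. The series converges absolutely. Hence $e^{-i\lambda}g(\lambda)$ extends holomorphically to the lower half-plane, continuously up to the real axis. The reflection principle gives $g\equiv0$. But the mean value of $g$ on the real line is $\hat\mu(0)\ne0$, since $\omega_k=0$ only for $k=0$. This proves (∗).

We now apply (∗) $r+1$ times, starting from $s=n$. Let $\varepsilon^*$ be the last level obtained and $L$ the largest of the constants. Choose an integer $h$ with $\alpha^h\ge4L$. Let $\mathcal M$ be the set of multiples $m$ of $h$ with $n^{1/3}\le\alpha^m\le n^{1/2}$; its size is of order $\ell$.

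For every choice $m_1>\dots>m_{r+1}$ in $\mathcal M$ we get a point

$$s=n-\sum_{j=1}^{r+1}w_j\alpha^{m_j},\qquad|\hat\nu(s)|\ge\varepsilon^*,\tag{14}$$

where $w_j\in[1,L]$ is chosen to depend only on $m_1,\dots,m_j$. The part of the sum from the index $j$ onward lies in $[\alpha^{m_j},2L\alpha^{m_j}]$. Looking at the first index where two choices differ, we see that their points are at least $n^{1/3}/2$ apart. For large $n$ there are $\binom{|\mathcal M|}{r+1}\ge\ell^r$ such points, all in $[n-2Ln^{1/2},\,n-n^{1/3}]$.

It remains to pass to integers. Let $\psi$ be smooth, supported in $(-\pi,\pi)$, and equal to one on $S_\alpha$. Expanding $\psi(\lambda)e^{is\lambda}$ in a Fourier series gives

$$\hat\nu(s)=\sum_{t\in\mathbb Z}b(s-t)\hat\nu(t),\qquad b(u)=\frac1{2\pi}\int\psi(\lambda)e^{iu\lambda}d\lambda=O\Big(\frac1{1+u^2}\Big).$$

Since $|\hat\nu|\le1$, each point (14) is within a distance $C$ of an integer $t$ with $|\hat\nu(t)|>\delta$. The constants $C$ and $\delta>0$ depend only on $\varepsilon^*$ and $\psi$. For large $n$ these integers are distinct and belong to $I_n$. Lemma 2 is proved.

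Proof of Theorem 1: Salem's theorem [9] states that, if $\alpha>2$ is not a Pisot number, then $\prod_{k\ge1}\cos(s\alpha^{-k})\to0$ as $s\to\infty$. This product is the Fourier transform of the distribution of $\sum\pm\alpha^{-k}$ with independent fair signs. Theorem 2, with $\hat x_n=x_n$, shows that $S_\alpha$ is not trackable.

If $\alpha$ is a Pisot number, Lemma 2 gives condition (i) of Lemma 1 with a constant $\delta_n$. For this $\delta_n$, (3) and (4′) give condition (ii) with $G_n=M_n$. Lemma 1 completes the proof.

Proof of Theorem 3: We first construct a linear predictor. Put $h=\alpha^{-k}$. Every point of $S_\alpha$ is within $h$ of one of the $2^k$ points $\lambda_j=\sum_{m\le k}\pm\alpha^{-m}$. Define

$$H(z)=kh\sum_j\frac1{1-(1-h)e^{i\lambda_j}z},\qquad W(z)=\frac{H(z)}{1+H(z)}=\sum_{t\ge0}w_tz^t .$$

The $w_t$ are real by symmetry. For $|z|<1/(1-h)$ every term of $H$ has positive real part, so $|W|\le1$ and $|W|^2\le\operatorname{Re}W$. Cauchy's estimate and integration over the unit circle give

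$$|w_t|\le(1-h)^t,\qquad\sum_tw_t^2\le w_0\le k(2/\alpha)^k.\tag{15}$$

At $z=e^{-i\lambda}$, $\lambda\in S_\alpha$, one denominator in $H$ has real part at least $h$ and modulus at most $2h$. Thus $\operatorname{Re}H\ge k/4$ and $|1-W|\le4/k$ there. With $N=\lceil k^2\alpha^k\rceil$ we obtain, for $f\in K_V$ and $n>N$,

$$\Big|f_n-\sum_{t=1}^Nw_tf_{n-t}\Big|\le V\big(4/k+k(2/\alpha)^k+\alpha^ke^{-k^2}\big).\tag{16}$$

The right side tends to zero as $k\to\infty$.

(a) Take $k=\lfloor\ell/(2\log\alpha)\rfloor$ and, for large $n$, put $x_n=\sum_{t=1}^Nw_t(x_{n-t}-y_{n-t})$. The variable $x_t-y_t$ equals $\Theta_t$ minus the error at time $t$. By (15) and (16), $x_n-\Theta_n$ is normal, with mean tending to zero and variance $O(n^{-\gamma})$ for some $\gamma>0$. The Borel-Cantelli lemma gives the assertion.

(b) Choose $k$ with $4^k\le\ell<4^{k+1}$, so that $N<n/2$ for large $n$. If $f\in K_V$ and $|f_n|>\varepsilon$, then (15), (16) and the Schwarz inequality give, for large $n$,

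$$\sum_{t=1}^Nf_{n-t}^2\ge\frac{\varepsilon^2}{4k}\Big(\frac\alpha2\Big)^k .$$

The terms with $|f_{n-t}|\le\ell^{-1/2}$ contribute at most $N/\ell\le2k^2(\alpha/4)^k$, which is of smaller order. The number of the other terms is therefore at least $\varepsilon^2(\alpha/2)^k/(8kV^2)$.

For $\alpha\ge4^{36}$ we have $(\alpha/2)^k\ge2^k(\ell/4)^{35}$, so this number eventually exceeds $\ell^{35}$. Thus condition (i) of Lemma 1 holds with $p=1$ and $\delta_n=\ell^{-1/2}$. Condition (ii) follows from (3) and (4″), since $\delta_n^2=1/\ell$ is of larger order than $\ell^{-3/2}$.

**3. The multidimensional Kiefer-Wolfowitz case.** Now let the Borel function $F_n$ on $\mathbb R^p$ have its unique maximum at $\Theta_n$, and let $e_1,\dots,e_p$ be the coordinate vectors. At time $n$ a procedure chooses $x_n\in\mathbb R^p$ and $c_n\in(0,1)$. It observes the $2p$ values $F_n(x_n\pm c_ne_j)$, with errors of conditional mean zero and uniformly bounded conditional variance.

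Write $D_\varepsilon F(x)$ for the vector with coordinates $(F(x+\varepsilon e_j)-F(x-\varepsilon e_j))/\varepsilon$. We assume the conditions (29), (30) of [1]:

$$|F_n(x+\varepsilon e_j)-F_n(x)|\le A\|x-\Theta_n\|+B\qquad(0<\varepsilon<1,\ 1\le j\le p),\tag{17}$$

$$\sup_n\ \sup_{\|x-\Theta_n\|>\delta}\ \sup_{0<\varepsilon<\delta}\frac{(D_\varepsilon F_n(x),x-\Theta_n)}{\|x-\Theta_n\|^2}<0\qquad(0<\delta<\delta_0).\tag{18}$$

**Theorem 4.** *Let $p\ge1$ and $\alpha>2$. A procedure giving $x_n-\Theta_n\to0$ with probability one, for all $\Theta\in T(S_\alpha)$ and all functions and errors as above, exists if and only if $\alpha$ is a Pisot number. If $\alpha$ is not a Pisot number and the errors are independent $N(0,1)$ variables, then for each procedure there are $\Theta\in K_2$ and concave $F_n$ satisfying (17), (18) for which this convergence has probability zero.*

Proof of Theorem 4: Let $\alpha$ be a Pisot number. Take $c_n=1/(4\log n)$ for $n\ge3$. Let the $j$-th coordinate of $y_n$ be the observation at $x_n-c_ne_j$ minus that at $x_n+c_ne_j$. We use Lemma 1 with $G_n=-c_nD_{c_n}F_n$.

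Lemma 2, applied to a largest coordinate of $f_n$, gives (i) with a constant $\delta_n$. The bound on $\|G_t\|$ follows from (17). For $t\in I_n$ and large $n$ we have $1/(4\ell)\le c_t<1/(3\ell)$. Hence (18) with $\delta=1/(3\ell)$ gives the first displayed inequality of (ii). With a fixed small $\delta$, (18) gives $(G_t(x),z)\ge\kappa/\ell$ for $\|z\|\ge\delta_n/4$ and some $\kappa>0$. This yields the second inequality, and Lemma 1 applies.

Now let $\alpha$ not be a Pisot number. Take the scalar trend $\Theta_t$ and the functions $M_t$ from the proof of Theorem 2. For $x=(x^{(1)},\dots,x^{(p)})$ put

$$F_t(x)=-\int_0^{x^{(1)}}M_t(s)\,ds-\tfrac12\sum_{j\ge2}(x^{(j)})^2 ,$$

and define $F_t^0$ from $M_t^0$ in the same way. The function $F_t$ is concave, with its unique maximum at $\Theta_te_1$. Its gradient has Lipschitz constant one, so (17) holds.

To check (18), write $z=x-\Theta_te_1$, $u=z^{(1)}$ and $w^2=\|z\|^2-u^2$, and let $\varepsilon<\delta<\|z\|$. We treat $u\ge0$, the other sign being symmetric. Since $M_t$ is increasing and has Lipschitz constant one,

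$$-(D_\varepsilon F_t(x),z)=\frac u\varepsilon\int_{u-\varepsilon}^{u+\varepsilon}M_t(\Theta_t+s)\,ds+2w^2\ \ge\ uM_t(\Theta_t+u)-\big((\varepsilon-u)^+\big)^2+2w^2 .$$

If $u<\varepsilon$, then $(\varepsilon-u)^2\le\varepsilon^2-u^2\le w^2$. The right side is therefore at least $uM_t(\Theta_t+u)+w^2$. For $u\le\|z\|/2$ this is at least $\frac34\|z\|^2$. For $u>\|z\|/2$ it is at least $\kappa\|z\|^2$ by (4), with $\kappa>0$ independent of $t$, $x$ and $\varepsilon$. So (18) holds.

Given a procedure and a positive integer $b$, modify the procedure by putting $x_n=0$ from the first time it would choose $\|x_n\|>b$. For the modified procedure, the means of an observation under $F_t$ and $F_t^0$ differ by at most $(b+1)\Delta_t$. The likelihood ratio argument of Theorem 2 therefore applies, with $\hat x_n=x_n^{(1)}$ and with $2p(b+1)^2C$ in place of $C$. Since $N_j\ge\exp L_j^2$, the bound (11) still tends to zero. Thus the modified procedure follows the trend with probability zero under the joint law of $m$ and the experiment.

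The trend is bounded. Hence, on every sample path on which the original procedure follows it, that procedure coincides with one of these countably many modifications. The original procedure therefore also follows the trend with joint probability zero, and Fubini's theorem gives the required fixed $m$.
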